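# How much can degree correlations enhance neural-network performance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortative mixing can make an attractor neural network more robust to noise. We ask how much can be gained by any wiring with a given degree distribution. For the stochastic dynamics on undirected networks with bounded synapses, we prove an explicit upper bound on the overlap that depends only on the degrees and the temperature $T$. For one stored pattern and large $T\langle k\rangle$, we construct networks, not necessarily connected, whose degree-weighted overlap stays above $4/5$ of this bound, up to a vanishing error, for exponentially long times. The factor $4/5$ cannot be raised to $5/6$. For scale-free networks with exponent $\gamma>2$, taking first the size and then $T$ to infinity, the best such overlap is of order $T^{2-\gamma}$, and the bound is asymptotically exact if and only if $\gamma\ge5$. For $2<\gamma<3$ this improves by a power of $T$ on the mean-field performance of the assortative ensembles of de Franciscis, Johnson and Torres.

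## I. BACKGROUND

The amount of noise a network of model neurons [1] can tolerate depends on how it is wired. Hubs feel strong fields, so heterogeneous networks retain some memory at temperatures where homogeneous ones retain none [2, 3]. The same happens for Ising spins, whose behavior on uncorrelated random graphs is well understood [4, 5].

De Franciscis, Johnson and Torres [6] added degree-degree correlations to this picture. They studied ensembles in which the mean neighbor degree is $\overline k_{nn}(k)=A+Bk^\beta$, and found that assortativity ($\beta>0$) greatly raises the critical temperature. They also noticed that disassortative networks do slightly better at low noise, and concluded that the best topology depends on the conditions. This leaves open how well the best topology performs at a given temperature. Varying $\beta$ cannot settle the matter. Indeed, contrary to the uniqueness argument of Ref. [6], even the whole function $\overline k_{nn}$ does not determine the correlations [7].

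The closest work on optimal wiring is Peixoto's, on noisy majority networks [8], and Peixoto and Bornholdt's, on percolation [9]. Both optimize block models and find a core and a periphery. The networks of Ref. [8] are directed and have free out-degrees, so a small core can supply every node. This is impossible here, since each synapse that a hub gives to a weak neuron also weakens the hub's own field. Rigorous bounds on Ising magnetizations are available through the mean-field equations [10, 11] and, at high temperature, through spectral methods [12], but they require the couplings to be specified.

Here we obtain one bound for all undirected wirings with given degrees. Its proof suggests a construction: leave out the lowest degrees, and pair each of the remaining weak degrees with a strong one, the weakest with the strongest. For one pattern and large $T\langle k\rangle$, this achieves asymptotically at least $4/5$ of the bound on the degree-weighted overlap, and all of it under an explicit condition.

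## II. PRELIMINARY CONSIDERATIONS

### A. Neurons and overlaps

We have $N$ neurons $s_i=\pm1$ on a network with symmetric adjacency matrix $\hat a$ and degrees $k_i=\sum_j\hat a_{ij}\ge1$. Multiple edges are allowed unless the network is called simple. Angles denote averages over nodes. As in Ref. [6], neurons are updated independently and in parallel:
$$P(s_i\to\pm1)=\tfrac12\left(1\pm\tanh(h_i/T)\right),\qquad h_i=\sum_j\hat w_{ij}s_j .$$
We say the synapses are *bounded* if $|\hat w_{ij}|\le\hat a_{ij}/\langle k\rangle$. This includes the Hebb rule for one pattern $\xi\in\{\pm1\}^N$, namely $\hat w_{ij}=\hat a_{ij}\xi_i\xi_j/\langle k\rangle$. Performance is measured by the expected overlaps
$$\mu_\alpha(t)=E\langle k^\alpha\xi s(t)\rangle/\langle k^\alpha\rangle .$$
We concentrate on $\mu_1$, the overlap per synapse, which is the quantity compared across networks in Ref. [6].

We write $\tau=T\langle k\rangle$ and $z=k/\tau$. The *mass* of a set of nodes is its share of all edge ends, so degree $k$ has mass $\nu(k)=kp(k)/\langle k\rangle$. Square brackets denote averages weighted by mass, and $Q(K)=\sum_{k>K}\nu(k)$.

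### B. The best wiring

Let $p(k)$ have finite mean. A sequence of networks with $N\to\infty$ *has distribution $p$* if its degree frequencies and mean degree converge to those of $p$. We keep $\tau$ fixed in this limit.

Call a value $\mu$ *sustainable* if there are $c_0>0$ and a sequence of simple networks with distribution $p$ such that, with one Hebbian pattern and $s(0)=\xi$,
$$\mu_1(t)\ge\mu\quad\text{for all }t\le e^{c_0N}\text{ and all large }N.$$
The networks need not be connected. Our object of study is $\mu^*=\mu^*(p,\tau)$, the supremum of the sustainable values.

### C. A square-root profile

We shall need the functions
$$g(x)=(1-x^2)\operatorname{artanh}x,\qquad q(x)=\frac{g(x)}x=1-\sum_{n\ge1}\frac{2x^{2n}}{4n^2-1}.$$
On $(0,1)$, $q$ decreases from 1 to 0, and $x-g(x)\ge2x^3/3$. Also, $g$ is concave, since $g'=1-2x\operatorname{artanh}x$. Define
$$\Phi(u)=\max_{0\le x<1}\,(ux-\operatorname{artanh}x).$$
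The maximizer is $x=\sqrt{(1-1/u)_+}$, and $0\le\Phi(u)\le(u-1)_+$.

For $\rho\ge1$, assign to each degree a *level* $x$ and a *demand* $y$:
$$x=\sqrt{\Big(1-\frac{\tau}{\rho k}\Big)_+},\qquad y=\frac{\operatorname{artanh}x}{z}=\rho\,g(x).\tag{1}$$
In mean field, $y$ is the average overlap a neuron needs among its neighbors in order to have overlap $x$.

Suppose $Q(\tau)>0$. Where $x>0$ we have $\partial_\rho(y-x)=(\rho-1)\partial_\rho x$, so the continuous function $[y-x]$ increases strictly with $\rho$. It is negative at $\rho=1$ and diverges as $\rho\to\infty$. We can therefore define $\rho>1$ and $M$ by
$$[y]=[x]\equiv M.\tag{2}$$

## III. ANALYSIS AND RESULTS

### A. Mean field as an upper bound

**Theorem 1.** *On any undirected network with bounded synapses, for any initial state, any $\alpha$, any $\lambda>0$ and all $t\ge1$,*
$$\mu_\alpha(t)\le\frac{\tau\left\langle\Phi\big((k+\lambda k^\alpha)/\tau\big)\right\rangle+\langle k\rangle/t}{\lambda\langle k^\alpha\rangle}.\tag{3}$$
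*If $Q(\tau)>0$, it follows that $\mu_1(t)\le M+1/((\rho-1)t)$ and $\mu^*\le M$.*

*Proof.* We first prove a dynamical version of the bounds in Refs. [10, 11], using a standard coupling (see, e.g., Ref. [13]). Run two copies $s,s'$ from $s(0)$ and $-s(0)$, using the same uniform random number in both for each update. Since $|\tanh A-\tanh B|\le2\tanh(|A-B|/2)$, the conditional probability that they next disagree at $i$ is at most
$$\tanh\Big(\tau^{-1}\sum_j\hat a_{ij}\mathbf 1\{s_j\ne s'_j\}\Big).$$
By Jensen's inequality and induction, $P(s_i(t)\neq s_i'(t))\le X_i(t)$, where
$$X_i(0)=1,\qquad X_i(t)=\tanh\Big(\tau^{-1}\sum_j\hat a_{ij}X_j(t-1)\Big).\tag{4}$$
Since $s'(t)$ has the law of $-s(t)$, we get $|Es_i(t)|\le X_i(t)$. The map (4) is monotone, so $X_i(t)$ is nonincreasing in $t$.

Now invert the hyperbolic tangent and sum over $i$. By symmetry of $\hat a$, the wiring drops out:
$$\tau\langle\operatorname{artanh}X(t)\rangle=\langle kX(t-1)\rangle.\tag{5}$$
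Consequently,
$$\lambda\langle k^\alpha X(t)\rangle=\big\langle(k+\lambda k^\alpha)X(t)-\tau\operatorname{artanh}X(t)\big\rangle+\big\langle k\,(X(t-1)-X(t))\big\rangle .$$
The first term on the right is at most $\tau\langle\Phi((k+\lambda k^\alpha)/\tau)\rangle$, and the second telescopes. Averaging over times $1,\dots,t$ and using monotonicity gives Eq. (3).

For $\alpha=1$ take $\lambda=\rho-1$, and note that $\tau\langle\Phi(\rho z)\rangle/\langle k\rangle=[\rho x-y]=(\rho-1)M$. Along a sequence with distribution $p$, the averages in Eq. (3) converge because $\Phi(u)\le u$. Letting $N$ and then $t$ grow gives $\mu^*\le M$. ∎

If $Q(\tau)=0$, the same argument with $\lambda\to0$ gives $\mu^*=0$. We assume $Q(\tau)>0$ from now on.

### B. Pairing degrees

To approach $M$, we must supply each degree with its demand. Define $x_*$ by $\rho q(x_*)=1$. Degrees with $0<x<x_*$ have a deficit $\nu(k)(y-x)>0$, while those with $x>x_*$ have a surplus $\nu(k)(x-y)>0$. By Eq. (2), the totals are equal.

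Lay the deficits end to end along an interval in increasing order of degree, and the surpluses along the same interval in decreasing order. Wherever the segments of degrees $k<k'$ share a length $\Lambda>0$, form a *pair* of groups of nodes with these degrees and with masses
$$\nu_1=\Lambda/(y-x),\qquad\nu_2=\Lambda/(x'-y').$$
A degree with $x=x_*$ forms a group by itself. This divides up all the mass with $x>0$, which is $Q(\tau/\rho)$. The procedure is the classical splitting of a centered distribution into two-point ones [14]. Matching opposite extremes also appears in maximally disassortative graphs [15] and in information design [16].

Within a pair, let a mass $c\le\min(\nu_1,\nu_2)$ of each group's edge ends lead to the other group, and let the rest stay inside the group. If the groups have overlaps $x_1,x_2$, their mean inputs are
$$Y_1=x_1+\frac c{\nu_1}(x_2-x_1),\qquad Y_2=x_2-\frac c{\nu_2}(x_2-x_1).\tag{6}$$
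We say the pair *supports* $(x_1,x_2)$ if some such $c$ gives $\operatorname{artanh}x_n\le z_nY_n$ for $n=1,2$. We call the pair *lossless* if
$$y\le x'\quad\text{and}\quad x\le y'.\tag{7}$$
To handle the other pairs we need two elementary inequalities.

**Lemma 1.** *Let $0<x<1$, $1/5<\omega<1$, $\theta=1-1/(5\omega)$ and $R=\operatorname{artanh}(\theta x)/\operatorname{artanh}x$. Then*
$$\text{(a)}\ \ xR\le\omega,\qquad\text{(b)}\ \ R-\omega\theta\le(1-\omega)(1-\theta x).$$

*Proof.* Put $f(x)=\operatorname{artanh}(x)/x=\int_0^1dt/(1-x^2t^2)$ and $J=1-1/f(x)$. The series of $f(x)(1-x^2/3-4x^4/45)$ has constant term 1 and no negative coefficients, so $J\ge x^2/3+4x^4/45$.

Under the density on $0\le t\le1$ proportional to $1/(1-x^2t^2)$, the variable $W=x^2t^2$ has mean $J$. The concave function $(1-W)/(1-\theta^2W)$ has mean $f(\theta x)/f(x)=R/\theta$. Jensen's inequality then gives
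$$\theta-R\ge\frac{\theta(1-\theta^2)J}{1-\theta^2J}.\tag{8}$$

(a) By Eq. (8), $xR\le\theta x(1-(1-\theta^2)x^2/3)\le\theta(2+\theta^2)/3$. It therefore suffices that $\theta(1-\theta)(2+\theta^2)\le3/5$. The left side is at most $2.36/4$ when $\theta\le3/5$, and at most $12/25+27/256$ when $\theta\ge3/5$. Both numbers are below $3/5$.

(b) With $v=\theta x$, the claim reads
$$\frac{\theta-R}{1-\theta}\ge(1-\omega)(5\omega v-1).$$
This is immediate for $v\le1/5$. Otherwise the right side is at most $(5v-1)^2/(20v)$. Since $\theta<4/5$, we have $j\equiv\theta^2J\ge v^2/3+5v^4/36$, and Eq. (8) bounds the left side below by
$$\frac94\,\frac j{1-j}\ge\frac34\Big(v^2+\frac34v^4+\frac7{18}v^6\Big).$$
It remains to show that
$$\psi(v)=\sqrt{15\left(v^3+\tfrac34v^5+\tfrac7{18}v^7\right)}-(5v-1)$$
is nonnegative for $v\ge1/5$. The square root is a Euclidean norm of nonnegative convex functions, so $\psi$ is convex. Direct evaluation gives $\psi(0.49)>0.0067$ and $0<\psi'(0.49)<0.016$. The tangent at $0.49$ is thus positive for all $v\ge1/5$. ∎

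**Lemma 2.** *A lossless pair supports $(x,x')$. Every pair supports $(\theta x,x')$ for some $0\le\theta\le1$ with*
$$\nu_1\theta x+\nu_2x'\ge\tfrac45(\nu_1x+\nu_2x').$$

*Proof.* At level $\theta x$ the first group demands $Ry$, where $R=\operatorname{artanh}(\theta x)/\operatorname{artanh}x\le\theta$. Take
$$c=\nu_1\frac{(Ry-\theta x)_+}{x'-\theta x}.$$
Then $Y_1\ge Ry$ and $Y_2\ge x'-\nu_1(y-x)/\nu_2=y'$. We need only check that $c\le\nu_1$ and $c\le\nu_2$. For $\theta=1$ these are exactly the conditions (7).

In general, put $u=x/y<1$ and $\zeta=q(x')/q(x)=uy'/x'<u$. The first group's share of the pair's contribution to $M$ is
$$\omega=\frac{\nu_1x}{\nu_1x+\nu_2x'}=\frac{u-\zeta}{1-\zeta}.$$
If $\omega\le1/5$, take $\theta=c=0$. Otherwise take $\theta=1-1/(5\omega)$, which gives up exactly one fifth. Since $f$ is increasing,
$$1-x'^2\le\zeta(1-x^2).\tag{9}$$

The condition $c\le\nu_1$ is equivalent to $xR\le ux'$, which is clear if $x\le ux'$. If $x>ux'$, Eq. (9) gives $x'^2\ge(1-\zeta)/(1-\zeta u^2)$. Since $2/u+u^2\ge3$, the arithmetic-geometric mean inequality gives
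$$(1-\zeta/u)^2(1-\zeta u^2)\le(1-\zeta)^3.$$
Together these yield $ux'\ge\omega$, and Lemma 1(a) applies.

The condition $c\le\nu_2$ is equivalent to
$$\frac{\omega(R/u-\theta)}{1-\omega}\le1-\frac{\theta x}{x'}.$$
As $u-\omega=\zeta(1-\omega)$, the left side equals $(R-\omega\theta)/(1-\omega)-R\zeta/u$. By Lemma 1(b), this is at most $1-\theta x-R\zeta$. The right side is at least
$$1-\theta x-\theta(1-x'^2)\ge1-\theta x-\theta\zeta(1-x^2).$$
The condition now follows from $R\ge\theta x/\operatorname{artanh}x\ge\theta(1-x^2)$. ∎

### C. Generating the networks

We now return to the stochastic dynamics. Let $M'\le M$ be the sum of $\nu_1x+\nu_2x'$ over the pairs that are not lossless.

**Theorem 2.** *For every $\varepsilon>0$ there is a $\tau_0$ such that, for every $p$ with finite mean and every $\tau\ge\tau_0$ with $Q(\tau)>0$,*
$$M-\tfrac15M'-\varepsilon\,Q(\tau/\rho)\le\mu^*\le M.\tag{10}$$
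*In particular $\mu^*\ge\frac45M-\varepsilon$, and $\mu^*\ge M-\varepsilon$ if all pairs are lossless.*

*Proof.* Take $\xi_i=1$ without loss of generality, and $\varepsilon<1/2$. It suffices to obtain an error $4\varepsilon Q(\tau/\rho)$. As in Ref. [17], stability will come from an expansion property that holds for all states at once.

*Choosing the modules.* Keep finitely many pairs, and the group at $x_*$ if there is one, omitting mass at most $\varepsilon Q(\tau/\rho)$. Give the pairs the levels of Lemma 2. Discard any group whose level is below $\varepsilon$, at a total cost of at most $\varepsilon Q(\tau/\rho)$. A second group left alone supports its own level with $c=0$, since $y'<x'$.

We now have modules of one or two groups, with all levels and inputs at least $\varepsilon$. Their degrees are at least $\varepsilon\tau$, because $z_n\ge z_nY_n\ge\operatorname{artanh}x_n$. By strict concavity of $\tanh$ and compactness, there is a positive $\delta<\varepsilon^2/16$, depending only on $\varepsilon$, such that
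$$\tanh\big((1-\varepsilon-4\delta/\varepsilon)\operatorname{artanh}x\big)\ge(1-\varepsilon)x+3\delta\qquad(\varepsilon\le x\le1).\tag{11}$$
The left side is read as 1 at $x=1$.

*Wiring a module.* Give group $n$ a total of $\lfloor N\langle k\rangle\nu_n/k_n\rfloor$ nodes, and let $S$ be the number of half-edges in the module. Match these uniformly at random, subject to there being $N\langle k\rangle c+O(1)$ edges between the groups. Parity may leave $O(1)$ half-edges unmatched. Let $Y_i(s)$ be the input (6) of the group containing $i$, computed from the group averages of $s$.

For fixed sign vectors $\chi,s$, the sum $\sum_{ij}\hat a_{ij}\chi_is_j$ has mean $\sum_ik_i\chi_iY_i(s)+O(1)$. The matching can be generated by permuting the half-edges of each group at random, and a transposition changes the sum by at most 8. By Azuma's inequality, a deviation of $\delta^3S/2$ has probability at most $2e^{-\delta^6S/512}$.

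There are at most $4^{S/(\varepsilon\tau)}$ choices of $(\chi,s)$, so the union bound tends to zero once $\tau$ exceeds a threshold depending only on $\varepsilon$. The expected number of loops and repeated edges is bounded as $N\to\infty$. Erasing them leaves, with probability tending to one, a simple graph with $o(N)$ altered degrees and
$$\sum_i\Big|\sum_j\hat a_{ij}s_j-k_iY_i(s)\Big|\le\delta^3S\quad\text{for every }s.\tag{12}$$
Fix such a graph.

*Stability.* Call a group *heavy* if it has at least a fraction $\delta$ of its module's mass. Suppose each heavy group has average spin at least $(1-\varepsilon)x_n$. Whatever a light partner does, a heavy group then has $Y_i(s)\ge(1-\varepsilon)Y_n-3\delta$. By Eq. (12), all but a fraction $\delta+o(1)$ of its nodes satisfy
$$\frac1{k_i}\sum_j\hat a_{ij}s_j\ge(1-\varepsilon)Y_n-4\delta\ge(1-\varepsilon-4\delta/\varepsilon)Y_n .$$
By Eq. (11), its expected average at the next step is at least $(1-\varepsilon)x_n+\delta-o(1)$.

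Updates are conditionally independent, so by Hoeffding's inequality the supposition fails at the next step with probability exponentially small in $N$. With probability tending to one, it therefore holds for an exponentially long time. Meanwhile the module falls short of its supported value by at most $\varepsilon+2\delta+o(1)<2\varepsilon$ per unit mass.

*The remaining nodes.* Complete the distribution $p$ with disjoint cliques, using $k+1$ nodes per clique for degree $k$ and rounding the number of cliques down. The degree frequencies and mean converge by dominated convergence. With nonnegative weights, the coupling of Theorem 1 preserves $s\ge s'$. Hence $Es_i(t)\ge0$, and these nodes do not lower the overlap. ∎

**The factor $4/5$ cannot be replaced by $5/6$.** Put mass $4/5$ at $z=4/5$ and mass $1/5$ at $z=L$. As $L\to\infty$, Eq. (2) for the lower level becomes $5\operatorname{artanh}x-4x=1$, whose root exceeds $0.57$. Thus $M>0.656$ for large $L$.

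On any wiring, consider the limit $X$ of the iteration (4). Sum $\hat a_{ij}(X_j-X_i)/(1-X_i)$ over low-degree nodes $i$ and all $j$. An edge between two low-degree nodes contributes
$$-\frac{(X_i-X_j)^2}{(1-X_i)(1-X_j)}\le0,$$
and any other edge contributes at most 1. Therefore
$$\frac{\frac54\operatorname{artanh}X-X}{1-X}$$
averages at most $1/4$ over the low-degree nodes. The same holds, with error $O(1/t_0)$ uniformly in $N$, at some time $t\le t_0$. To see this, choose $t$ with $[X(t-1)-X(t)]\le1/t_0$ and use $X_i\le\tanh(4/5)$.

The displayed function is convex and increasing, and exceeds $1/4$ at $X=0.43$. By Jensen's inequality, $\mu^*\le\frac15+\frac45(0.43)=0.544<0.83M$, however large $\tau$ is.

### D. Scale-free networks

**Theorem 3.** *Fix $p$ with $k^\gamma p(k)$ tending to a positive constant, where $\gamma>2$, and let*
$$C(\gamma)=\Big(\frac{\gamma-1}{\gamma-2}\Big)^{\gamma-2}\int_0^1(1-x^2)^{\gamma-2}dx .$$
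*As $T\to\infty$,*
$$\tfrac45C(\gamma)\le\liminf\frac{\mu^*}{Q(\tau)}\le\limsup\frac{\mu^*}{Q(\tau)}\le C(\gamma),\tag{13}$$
*so $\mu^*$ is of order $T^{2-\gamma}$. If $\gamma\ge5$, then $\mu^*/Q(\tau)\to C(\gamma)$. If $\gamma<5$, the last inequality is strict.*

For example, $C(5/2)=\sqrt3\pi/4$, $C(3)=4/3$ and $C(5)=1024/945$.

*Proof.* Write $\ell=\gamma-2$ and $Q=Q(\tau)$. For fixed $\rho$, the mass of the levels above $x$, divided by $Q$, tends to $\rho^\ell(1-x^2)^\ell$. When $\rho=1+1/\ell$, the integral of $y-x$ up to level $x$ against this limiting measure is
$$G(x)=\rho^\ell(1-x^2)^\ell\,(x-g(x)),$$
as differentiation confirms.

Since $G(1)=0$, this $\rho$ solves the limiting form of Eq. (2). By strict monotonicity in $\rho$, the actual root tends to $1+1/\ell$. Hence $M/Q\to C(\gamma)$ and $Q(\tau/\rho)=O(Q)$, and Theorem 2 gives Eq. (13).

*The case $\ell\ge3$.* The function $G$ increases up to $x_*$ and decreases afterwards. In the limit, the paired levels $x<x_*<x'$ are those with $G(x)=G(x')$. We show that they satisfy Eq. (7) strictly.

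We have $q(x_*)\ge3/4>q(3/5)$, so $x_*<3/5$. Moreover,
$$g(2/3)=\tfrac5{18}\ln5>\tfrac{16}{25}\ln2=g(3/5).$$
By concavity, $g$ increases up to $3/5$, so $y=\rho g(x)<\rho g(x_*)=x_*<x'$. Concavity also gives $y'\ge x_*>x$ whenever $x'\le2/3$.

It remains to treat $x'>2/3$ with $y'<x_*$. Let $H=\operatorname{artanh}x'$. As functions of $H$, both $x'-g(x')$ and $H^3$ vanish at zero, and the ratio of their derivatives, $\frac23(1-x'^2)x'/H$, decreases. So $(x'-g(x'))/H^3$ decreases too, and at $x'=2/3$ it is below $0.43$. Using $y'=\rho(1-x'^2)H$ and $y'<x'$, we find
$$\frac{G(y')}{G(x')}\ge\Big(\frac{1-y'^2}{1-x'^2}\Big)^3\frac{2y'^3/3}{0.43H^3}=\frac{2\rho^3(1-y'^2)^3}{1.29}.$$
This exceeds 1, because
$$\rho(1-y'^2)\ge\rho(1-x_*^2)=\frac{x_*}{\operatorname{artanh}x_*}\ge\frac{0.6}{\ln2}>0.865 .$$
Thus $G(y')>G(x)$, and so $y'>x$.

At finite $\tau$, the cumulative deficits and surpluses, divided by $Q$, converge uniformly to the two branches of $G$. The strict inequalities therefore persist except in arbitrarily small neighborhoods of the levels $0$, $x_*$ and $1$. The limiting measure has no atoms, so $M'=o(Q)$. Theorem 2 now gives the limit.

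*The case $\ell<3$.* Suppose that $\mu^*/Q\to C(\gamma)$ along some sequence $\tau\to\infty$. For each $\tau$ choose a nearly optimal network, large enough that its degree masses are within $o(Q)$ of $\nu$ in total variation. By telescoping, we can choose a time at which $X=X(t)$ satisfies
$$[X]\ge M-o(Q),\qquad[X(t-1)-X]=o(Q).$$
Put $Y_i=\operatorname{artanh}(X_i)/z_i$. By Eq. (4), this is at least the mean of $X$ over the neighbors of $i$. By Eq. (5), $[Y-X]=o(Q)$.

The quantity $D=(\rho x-y)-(\rho X-Y)$ is nonnegative by the definition of $\Phi$, and $[D]=o(Q)$. The maximizer defining $\Phi$ is unique, and $D\ge Y-\rho$. Hence, for $z$ in any compact subset of $(0,\infty)$ and any $\varepsilon>0$, we have
$$|X-x|+|Y-y|\le\varepsilon+KD$$
for some constant $K$. For $z\le1/(2\rho)$ we have $y=0$ and $D\ge Y/2$. Also, the mass with $z>L$ is $(L^{-\ell}+o(1))Q$. Two consequences follow:

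- Over any bounded range of $z$, the mass-weighted sum of $|Y-y|$ is $o(Q)$.
- Over any range of $z$ bounded away from zero, $X-x\to0$ outside a set of mass $o(Q)$.

Fix a small $\delta$. Let $U$ consist of the nodes with $\delta\le1-x^2\le2\delta$. Its mass $\nu(U)$ is of order $\delta^\ell Q$, and its demands are at most some $\eta=O(\delta\ln(1/\delta))$. Let $V$ consist of the nodes with $x\le4\eta$.

Apart from mass $o(Q)$, we have $X>3\eta$ outside $V$ and $X>1/2$ on $U$. As the mean input to $U$ is at most $\eta+o(1)$, a fraction at least $2/3-o(1)$ of its edges must lead into $V$. These edges give $[Y\mathbf 1_V]\ge\nu(U)/3-o(Q)$.

On the other hand, $y\le4\rho\eta$ on $V$, and the part of $V$ with $y>0$ has mass $O(\eta^2)Q$. Hence $[Y\mathbf 1_V]\le O(\eta^3)Q+o(Q)$. We conclude that $\delta^\ell=O(\delta^3\ln^3(1/\delta))$, which is false as $\delta\to0$. ∎

Theorem 1 also limits the overlap per neuron. Taking $\alpha=0$ and $\lambda=\tau/2$, its long-time value is at most $2\langle(z-1/2)_+\rangle=O(T^{1-\gamma})$ on every wiring with this distribution.

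### E. Assortativity and optimal performance

**The ensembles of Ref. [6].** Their stationary mean-field equations are $\mu_\alpha=\langle k^\alpha\tanh(F/\tau)\rangle/\langle k^\alpha\rangle$ for $\alpha=0,1,\beta+1$, with
$$F=(k-\langle k\rangle)\mu_0+\langle k\rangle\mu_1+\frac{\sigma_2}{\sigma_{\beta+2}}\big(k^{\beta+1}-\langle k^{\beta+1}\rangle\big)(\mu_{\beta+1}-\mu_0).$$
Here $\sigma_{b+1}=\langle k^{b+1}\rangle-\langle k\rangle\langle k^b\rangle$, and degrees are cut off at $k_c=\sqrt{\langle k\rangle N}$.

Let $2<\gamma<3$ and $\beta>0$. Then $\sigma_2/\sigma_{\beta+2}=O(k_c^{-\beta})$ and $\langle k^{\beta+1}\rangle=o(k_c^\beta)$, so the last term of $F$ vanishes at each fixed $k$ as $N\to\infty$. By dominated convergence, every limit point of $(\mu_0,\mu_1)$ at fixed $T$ solves the first two equations without that term.

For $T\ge4$, the first equation gives $|\mu_0|\le2|\mu_1|/T$. The second then gives
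$$|\mu_1|\le\big[\min(1,k|\mu_0|/\tau)\big]+\tfrac12|\mu_1|\le\text{const}\cdot(|\mu_1|/T^2)^{\gamma-2}+\tfrac12|\mu_1|.$$
For $\beta=0$ we have instead $F=k\mu_1$, which leads to the known behavior of uncorrelated networks [4, 5]. Taking $N\to\infty$ and then $T\to\infty$, the comparison for $2<\gamma<3$ is:

| Wiring | Order of $\mu_1$ | At $\gamma=5/2$ |
|---|---|---|
| Ref. [6], any $\beta>0$ (mean field) | at most $T^{-2(\gamma-2)/(3-\gamma)}$ | at most $T^{-2}$ |
| Uncorrelated (mean field) | $T^{-(\gamma-2)/(3-\gamma)}$ | $T^{-1}$ |
| Best possible (stochastic dynamics) | $T^{-(\gamma-2)}$ | $T^{-1/2}$ |

In this limit the assortative ensembles fall behind even the uncorrelated one. This is consistent with their higher critical temperature, since a vanishing fraction of the network can retain the pattern without contributing to the limiting overlap.

**Perfect assortativity.** Suppose each node is linked only to nodes of its own degree. Then Eq. (4) converges to the largest root of $x=\tanh(zx)$. For the distributions of Theorem 3, the sustainable overlap is therefore asymptotically at most $C_0Q(\tau)$, where
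$$C_0=\int_0^1\Big(\frac{x}{\operatorname{artanh}x}\Big)^\ell dx\le\int_0^1(1-x^2/3)^\ell dx\le\sqrt3\int_0^1(1-x^2)^\ell dx .$$
By Theorem 3, our networks exceed this by at least 15% at $\gamma=5/2$ and at least 20% at $\gamma=3$. For every $\gamma\ge5$ the gain is a factor of at least $64/(27\sqrt3)>1.36$.

**The sign of the best correlations.** Take two degrees of equal mass, so that there is a single pair. With $\theta=1$, its Pearson coefficient is
$$r=1-2c/\nu_1=(y'-y)/(x'-x),$$
and it is lossless exactly when $r\ge-1$. In that case Theorem 2 shows that this wiring is asymptotically optimal for large degrees.

Now fix $T<1$ and let the ratio of the degrees tend to one. Both levels tend to the positive root $m$ of $m=\tanh(m/T)$, and
$$r\to\frac{g'(m)}{q(m)}=\frac{m\,(1-2m\operatorname{artanh}m)}{(1-m^2)\operatorname{artanh}m}.$$
This tends to 1 as $T\to1$, vanishes at $T\approx0.84$, and is about $-0.42$ at $T=0.8$. For this family, the crossover from assortative to disassortative wiring anticipated in Ref. [6] can thus be located explicitly.

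## IV. DISCUSSION

The limit on what correlations can achieve comes from Eq. (5): in mean field, the total field that neurons receive equals the total they emit, whatever the wiring. Nearly saturated hubs gain little from one another, so their output is better spent on neurons that could not quite retain the pattern alone. Our networks accordingly combine both kinds of mixing. They separate a core from the low-degree periphery, but within the core they link the weakest members to the strongest.

Several questions remain. For $2<\gamma<5$ we have determined the optimal exponent and shown that $C(\gamma)$ is not reached, but we have located the prefactor only within a factor $5/4$. The construction requires large $T\langle k\rangle$, and it concerns the retention of one pattern by separate modules. The upper bound holds for any number of patterns stored in bounded synapses, but we do not know how closely it can be approached when they interfere.
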